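# Moderately Branched Spiking Dendrites Beat the Cover–Gardner Memory Bound Only Out of Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear dendrites enlarge the repertoire of a single neuron, while the theory of associative memory rests largely on energy functions. We show that the two are in conflict. We consider $N$ binary neurons without self-coupling, each with $B$ piecewise linear dendritic branches. A pattern counts as stored if one update from a randomly corrupted cue, with any fixed positive noise level, errs with probability at most $\varepsilon$. First, we prove that for $B\le N^{1/7}/\ln N$, exact detailed balance reduces the $N^2B$ synaptic parameters to one symmetric matrix and $o(N^2)$ further numbers. Such networks store at most $\alpha(\varepsilon)N$ random patterns, whatever their weights and temperature, and $\alpha(\varepsilon)$ tends to the point-neuron value $2$ as $\varepsilon\to0$. Second, we give a local one-shot rule, not constrained by detailed balance, that stores of order $NB$ patterns for small fixed $\varepsilon$ and even $80\le B<2N$. Its memories have basins of small but extensive radius and exponentially long lifetimes, up to temperatures of order $\sqrt B/\ln B$. Where both results apply, equilibrium thus costs a factor of at least order $B$. Some restriction on $B$ is necessary: the equilibrium bound fails for $\sqrt N\ll B\ll N$.

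**Keywords:** associative memory, nonlinear dendrites, detailed balance, storage capacity

## I. Introduction: Dendritic spikes and the energy landscape of memory

In the Hopfield model, memories are minima of an energy function and noisy recall is relaxation towards a Gibbs distribution [1,2]. For point neurons, this equilibrium structure is cheap. No choice of couplings stabilizes more than about $2N$ random patterns [3,4], and symmetry of the couplings changes the capacity only by a constant factor [2,5].

A neuron with spiking dendritic branches acts as a two-layer network. Counting arguments and replica calculations indicate that it can learn more associations than a point neuron [6–9]. These studies train one neuron in isolation. In an energy-based network, however, the inputs of all neurons must be derivatives of one function.

Breuer, Timme and Memmesheimer [10] introduced a Hopfield network in which each neuron has $B$ spiking branches. After averaging over the dendritic weights, they found a pairwise energy function with a shifted threshold and an improved tolerance to noise. The zero-temperature capacity of their Hebbian network approaches that of the unbiased Hopfield model, although there are $B$ times as many synapses. They singled out learning rules adapted to dendrites as an important open direction. This raises two questions. How much memory can such rules gain? Can they gain it while keeping an energy function?

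Related work does not settle these questions. Many-body energies have large capacities [11–13], but they are not constrained by what a neuron with $B$ branches can compute. Their realizations with pairwise synapses use additional hidden neurons [14]. Nonequilibrium driving can improve retrieval [15], and asymmetric couplings can support many designed limit cycles [16]. The closest precedent for our first result is Saremi's observation that a symmetric Jacobian ties together the weights of a smooth feed-forward network [17]. That argument uses continuous derivatives and gives no capacity bound. For arborized equilibrium networks, the best general bound known to us is the counting bound $O(NB\ln B)$ in the manner of Ref. [6], which ignores the energy function.

We answer both questions for $B$ up to a power of $N$, the first up to a factor $\ln B$. We begin with an exact representation of all equilibrium networks with piecewise linear dendrites and $B\le N^{1/7}/\ln N$. It implies that their recall from noisy cues obeys the Cover–Gardner bound. We then construct a local rule that stores of order $NB$ patterns in the model of Ref. [10]. All proofs are given in the appendices.

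## II. Results

### A. Network model, detailed balance and storage criterion

The network state is $v\in\{-1,+1\}^N$. In the model of Ref. [10], the somatic input of neuron $n$ relative to its threshold is

$$
h_n(v)=\sum_{b=1}^B f\Big(\sum_{m\ne n}w_{n,b,m}v_m\Big)-\Theta,\qquad
f(u)=\begin{cases}u,&u<\theta,\\ D,&u\ge\theta.\end{cases}\tag{1}
$$

We call $h_n$ the field. At each time step, a uniformly chosen neuron is set to $+1$ with probability $(1+e^{-2h_n(v)/T})^{-1}$, and to $-1$ otherwise. At $T=0$ it is set to $\operatorname{sign}h_n(v)$, with $\operatorname{sign}0=1$.

Our upper bounds hold for the wider class

$$
h_n(v)=\sum_{j=0}^{B}\phi_{n,j}\big(s_{n,1}(v),\dots,s_{n,B}(v)\big)\,\ell_{n,j}(v),\qquad
s_{n,b}=\operatorname{step}(u_{n,b}).\tag{2}
$$

Here $\operatorname{step}(x)$ is $1$ for $x\ge0$ and $0$ otherwise. The $u_{n,b}$ and $\ell_{n,j}$ are arbitrary affine functions of $(v_m)_{m\neq n}$. The $\{0,1\}$-valued functions $\phi_{n,j}$ describe the architecture and are fixed before the patterns are drawn.

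Since $f(u)=u+\operatorname{step}(u-\theta)(D-u)$, this class contains Eq. (1). It also allows branch-specific $\theta$ and $D$, and direct somatic inhibition. A multilayer tree with $B_0$ spiking sites fits Eq. (2) with $B=2^{B_0}-1$, because the input of each site is affine once the spikes of the preceding sites are specified.

For a function $F$ of the state, let

$$
\partial_mF=\tfrac12\big(F|_{v_m=+1}-F|_{v_m=-1}\big).
$$

A network is *in equilibrium* if

$$
h_n=-\partial_nE\quad\text{for all }n\tag{3}
$$

for some function $E$, which may contain interactions of any order. For $T>0$, this is equivalent to detailed balance. Indeed, reversibility with respect to a distribution $\pi$ means $\pi|_{v_n=+1}/\pi|_{v_n=-1}=e^{2h_n/T}$, which is Eq. (3) with $E=-T\ln\pi$. Equation (3) implies the reciprocity relation

$$
\partial_mh_n=\partial_nh_m.\tag{4}
$$

The patterns $\xi^1,\dots,\xi^P$ are independent and uniform on $\{-1,+1\}^N$. A *cue* for $\xi^p$ is obtained by flipping each bit independently with probability $\delta$. We say that $\xi^p$ is **$(\delta,\varepsilon)$-stored** if a uniformly chosen neuron $n$, updated at a random cue, disagrees with $\xi^p_n$ with probability at most $\varepsilon$. This is a weak requirement, since $\delta>0$ may be arbitrarily small and $\varepsilon$ may exceed $\delta$.

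Below, $H$ denotes the binary entropy in bits. The positive constants $c$ and $C$ are absolute unless stated otherwise.

### B. Rigidity of arborized networks in equilibrium

For point neurons, Eq. (4) halves the number of parameters. For arborized neurons, it removes almost all parameters that the branches add. Assume

$$
1\le B\le \frac{N^{1/7}}{\ln N},\qquad\text{and set}\qquad \gamma=\Big(\frac{B^7\ln^2N}{N}\Big)^{1/3}.\tag{5}
$$

Then $\gamma\ln N\to0$. We write $v|\Gamma$ for the state that equals $v$ on $\Gamma$ and $+1$ elsewhere.

**Theorem 1 (rigidity).** *Assume Eq. (5) and let $N$ be large. There is a list of at most $e^{C\gamma N^2}$ combinatorial objects, called skeletons, that depends only on $N$ and $B$. Each skeleton specifies a core $R$ of neurons and sets $\Gamma_n$, $n\notin R$, with*

$$
BN|R|+B\sum_{n\notin R}|\Gamma_n|\le C\gamma N^2.\tag{6}
$$

*Every equilibrium network of the form (2) has a skeleton and a symmetric matrix $J$ such that, for all $n\notin R$ and all $v$,*

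$$
h_n(v)=\sum_{m\notin\Gamma_n}J_{n,m}(v_m-1)+h_n(v|\Gamma_n)+K_n(v).\tag{7}
$$

*The term $K_n(v)$ is a linear combination of at most $N^2$ medians. Each median has an odd number of entries, at most $19N$. Each entry is a linear combination of at most $8N$ core field values $h_i(v')$, $i\in R$. All coefficients, indices and states in this expression depend only on the skeleton, $n$ and $v$.*

The first term of Eq. (7) is a classical Hopfield field. By Eq. (6), the other two terms involve only $O(\gamma N^2)=o(N^2/\ln N)$ real parameters in the whole network. Nothing is assumed about the size, precision or distribution of the weights.

The mechanism is as follows. By reciprocity, the core fields determine how every other neuron responds to changes of the core state. They therefore determine $\partial_m\partial_lh_n$ up to a term that does not depend on the core state. If the inputs $m$ and $l$ are weak, then for most core states they do not alter any dendritic spike of neuron $n$, so $\partial_m\partial_lh_n=0$ there. A majority vote over core states fixes the unknown term exactly. Only few triples of neurons escape this argument (App. A1).

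### C. Capacity of networks in equilibrium

**Theorem 2 (Cover–Gardner bound).** *Fix $0<\delta<\frac12$, $0\le\varepsilon<\frac12$ and $\alpha>2$ with*

$$
H(1/\alpha)+H(\varepsilon)<1.\tag{8}
$$

*Assume Eq. (5), let $N$ be large and let $P\ge\alpha N$. The probability that some equilibrium network of the form (2), at some temperature $T\ge0$, $(\delta,\varepsilon)$-stores all $P$ patterns is at most $e^{-cN^2}$. Here $c>0$ depends only on $\delta$, $\varepsilon$ and $\alpha$.*

The network may depend on the patterns in any way, so the theorem covers every learning rule. The load bound does not contain $B$. For $\varepsilon=0.01$ one may take $\alpha=3$, and every $\alpha>2$ is admissible for sufficiently small $\varepsilon$.

The storage criterion refers to a single update. For synapses of polynomial precision, longer retrieval gains at most a logarithm.

**Corollary (arbitrary retrieval).** *Assume Eq. (5) and let $N$ be large. Suppose a learning rule produces equilibrium networks in which all coefficients of the $u_{n,b}$ and $\ell_{n,j}$ are integers of modulus at most $N^\kappa$, with $\kappa\ge0$. Suppose some procedure, given the functions $h_n$ and a cue, recovers the pattern with expected error fraction at most $\varepsilon<\delta\le\frac12$. Then*

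$$
P\le \frac{C(\kappa+1)\,N\ln N}{H(\delta)-H(\varepsilon)}.\tag{9}
$$

Both statements are proved in App. A2.

### D. Capacity of networks with a local, non-reciprocal learning rule

We return to Eq. (1), with $D>\theta>0$, $\Theta=0$ and $B=2k$. Each neuron $n$ independently chooses a uniformly random set $Q_n$ of $k$ other neurons. For each $g\in Q_n$ it has two branches, labeled $(g,\sigma)$ with $\sigma=\pm1$. Their weights are

$$
w_{n,(g,\sigma),g}=\sigma D,\qquad
w_{n,(g,\sigma),m}=-\frac{\eta}{N}\sum_{p=1}^P(\sigma\xi_g^p)\,\xi_n^p\xi_m^p\quad(m\ne n,g),\tag{10}
$$

where $\eta=(D-\theta)/(1+\Lambda)$ and $\Lambda=\lceil\sqrt k\ln(2k)\rceil$.

Each branch thus has one fixed gating synapse. Its other synapses learn in one shot, from presynaptic activity, postsynaptic activity and the gating input of their own branch. Plasticity is Hebbian when that input is inhibitory and anti-Hebbian when it is excitatory.

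Define

$$
y_{n,g}(v)=\frac1N\sum_{p=1}^P\xi_n^p\xi_g^p\sum_{m\ne n,g}\xi_m^pv_m .
$$

Suppose $|y_{n,g}|\le1+\Lambda$ for all $g\in Q_n$. The branch with $\sigma=v_g$ then receives $D-\eta v_gy_{n,g}\ge\theta$ and emits a spike of size $D$. Its partner receives $-D+\eta v_gy_{n,g}<\theta$ and transmits it linearly. Hence

$$
h_n(v)=\eta\sum_{g\in Q_n}v_g\,y_{n,g}(v).\tag{11}
$$

This is a diluted, asymmetric third-order Hebbian field of the type studied in Ref. [18]. Gating of linear branches is also an established idea [19,20]. What we need here is its realization by Eq. (1), with guarantees that are uniform in $B$.

**Theorem 3 (capacity proportional to $B$).** *There are absolute constants $c,\delta_0>0$ with the following property. Let $N$ be large, $40\le k\le N-1$, $1/N\le\varepsilon\le\delta_0$, and*

$$
P\le\frac{c\,NB}{\ln(1/\varepsilon)},\qquad
0\le T\le\frac{c\,(D-\theta)\sqrt B}{\ln B\,\ln(1/\varepsilon)}.\tag{12}
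$$

*With probability at least $1-3/N$ over the patterns and the sets $Q_n$, the network (10) satisfies the following for every $p$.*

*(a) The pattern $\xi^p$ is $(\varepsilon,\varepsilon)$-stored.*

*(b) Start from any state within Hamming distance $\delta_0N$ of $\xi^p$. With probability at least $1-322\,\varepsilon^{-1}e^{-\varepsilon N/100}$, the distance is at most $\varepsilon N$ at all times between $128N/\varepsilon$ and $e^{\varepsilon N/10}$.*

*(c) If $\varepsilon=1/N$ and $T=0$, then $\xi^p$ is a fixed point. From any state within distance $\delta_0N$, it is reached within $\lceil4N\ln N\rceil$ steps with probability $1-O(1/N)$.*

The proof is in Apps. A3 and A4. At fixed $\theta$ and $D$, both the guaranteed capacity and the tolerated temperature grow with the number of branches.

### E. Dependence of the cost of equilibrium on the number of branches

Fix $\delta=\varepsilon\le\min(\delta_0,0.01)$, and let $B$ be even with $80\le B\le N^{1/7}/\ln N$. Let $P_{\rm eq}$ and $P_{\rm free}$ be the capacities of the model (1) with and without the constraint (3). With probability tending to one,

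$$
P_{\rm eq}\le3N,\qquad c_\varepsilon NB\le P_{\rm free}\le C_\varepsilon NB\ln B.\tag{13}
$$

The last inequality is the classical counting bound (App. A2). The local rule is therefore optimal up to a factor of order $\ln B$, and $P_{\rm free}/P_{\rm eq}$ is unbounded as $B$ grows.

The range of $B$ in Theorem 2 cannot be extended indefinitely. For $\sqrt N\ll B\ll N$, there are equilibrium networks of the form (1) that store of order $B^2\gg N$ patterns (App. A4). The exponent of $N$ at which branches begin to help in equilibrium thus lies between $1/7$ and $1/2$. We have not determined it.

## III. Conclusion: Dendritic capacity gains require broken detailed balance

We have confirmed the expectation of Ref. [10] that learning adapted to dendrites can greatly improve a recurrent memory. A local rule makes the capacity proportional to the number of branches. For piecewise linear dendrites with $B\le N^{1/7}/\ln N$, however, no exact energy function supports this gain under recall from noisy cues. Single-neuron capacities therefore need not carry over to energy-based networks, even in order of magnitude.

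The results have four limitations. Equation (3) is stronger than convergence, so we do not exclude convergent networks of high capacity. The upper bounds do not treat smooth dendritic nonlinearities. They also do not treat fixed points without any noise tolerance ($\delta=0$). Finally, the statements are asymptotic, and our constants $c$ and $\delta_0$ are far too small for quantitative biological predictions.

A natural next question is how the capacity grows with the degree to which Eq. (4) is violated.

## References

1. J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).
2. D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).
3. T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965).
4. E. Gardner, J. Phys. A **21**, 257 (1988).
5. E. Gardner, H. Gutfreund, and I. Yekutieli, J. Phys. A **22**, 1995 (1989).
6. G. J. Mitchison and R. M. Durbin, Biol. Cybern. **60**, 345 (1989).
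7. P. Poirazi and B. W. Mel, Neuron **29**, 779 (2001).
8. J. A. Zavatone-Veth and C. Pehlevan, Phys. Rev. E **103**, L020301 (2021).
9. C. Lauditi, E. M. Malatesta, F. Pittorino, C. Baldassi, N. Brunel, and R. Zecchina, arXiv:2407.07572.
10. D. Breuer, M. Timme, and R.-M. Memmesheimer, Phys. Rev. X **4**, 011053 (2014); arXiv:1507.03881.
11. P. Baldi and S. S. Venkatesh, Phys. Rev. Lett. **58**, 913 (1987).
12. C. M. Newman, Neural Networks **1**, 223 (1988).
13. D. Krotov and J. J. Hopfield, *Dense associative memory for pattern recognition*, NIPS (2016).
14. D. Krotov and J. J. Hopfield, *Large associative memory problem in neurobiology and machine learning*, ICLR (2021).
15. A. K. Behera, M. Rao, S. Sastry, and S. Vaikuntanathan, Phys. Rev. X **13**, 041043 (2023).
16. A. Kumar, A. Khina, F. Mallmann-Trenn, and E. Natale, arXiv:2605.24611.
17. S. Saremi, arXiv:1910.12744.
18. I. Kanter, Phys. Rev. A **38**, 5972 (1988).
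19. E. Sezener et al., *A rapid and efficient learning rule for biological neural circuits*, bioRxiv (2021).
20. *Dendritic gating and persistent activity enable local learning in recurrent neural networks*, arXiv:2612.30184.
21. P. Erdős, Bull. Amer. Math. Soc. **51**, 898 (1945).
22. D. M. Kane and R. Williams, *Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits*, STOC (2016).
23. M. Blum, M. Luby, and R. Rubinfeld, J. Comput. Syst. Sci. **47**, 549 (1993).
24. N. Sauer, J. Combin. Theory A **13**, 145 (1972).
25. J. Komlós and R. Paturi, Neural Networks **1**, 239 (1988).

## Appendix A1: Reconstruction of an equilibrium network from its core

We prove Theorem 1. We use the Littlewood–Offord inequality of Erdős [21] in the following form. If $r$ of the numbers $|w_i|$ are at least $y>0$ and the $x_i$ are independent uniform signs, then $\sum_iw_ix_i$ lies in a given half-open interval of length $2y$ with probability at most

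$$
2^{-r}\binom r{\lfloor r/2\rfloor}\le(1+r)^{-1/2}.\tag{A1}
$$

Its use to freeze threshold gates is familiar from circuit complexity [22]. Exact recovery by majority vote is the idea of self-correction [23].

**Choice of the core.** Put $\rho=\gamma/B$ and $j_0=32\rho^{-1}\ln N$. For each $(n,b)$, rank the $N$ coordinates by decreasing modulus of their coefficients $w_{n,b,m}$ in $u_{n,b}$, breaking ties in a fixed way. Let $j_{n,b}(m)$ be the rank of $m$.

Include each neuron in $R$ independently with probability $\rho$. For $j\ge j_0$, Chernoff's bound shows that fewer than $\rho j/2$ of the top $j$ coordinates lie in $R$ with probability at most $e^{-\rho j/8}\le N^{-4}$. There are at most $N^3$ triples $(n,b,j)$. Also, $|R|\le2\rho N$ with probability at least $1/2$. We can therefore fix $R$ with $|R|\le2\rho N$ such that

$$
r_{n,b}(m):=\#\{i\in R:|w_{n,b,i}|\ge|w_{n,b,m}|\}\ \ge\ \tfrac12\rho\,j_{n,b}(m)
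\quad\text{whenever } j_{n,b}(m)\ge j_0.\tag{A2}
$$

**Weak and strong inputs.** For distinct $n,m\notin R$, call $m$ *weak for $n$* if

$$
\lambda_n(m):=\sum_{b=1}^B\big(1+r_{n,b}(m)\big)^{-1/2}\le\tfrac16,
$$

and *strong for $n$* otherwise.

At most $Bj_0$ inputs of $n$ have rank below $j_0$ for some $b$. Suppose $t$ of the remaining inputs are strong. Their ranks for a given $b$ are distinct, so summing $\lambda_n$ over them gives

$$
\frac t6\le B\sum_{j=1}^t\sqrt{\frac2{\rho j}}\le2B\sqrt{\frac{2t}\rho}.
$$

Thus $t\le288B^2/\rho$. Every neuron outside $R$ therefore has at most $\Delta=320B^2\rho^{-1}\ln N$ strong inputs. By Eq. (5),

$$
BN\Delta^2=320^2\,\gamma N^2.\tag{A3}
$$

**Mixed differences vanish for most core states.** For $x\in\{-1,+1\}^R$, let $v^x$ be $v$ with its core coordinates replaced by $x$. Let $m\ne l$ be weak for $n$. Fix $v$ and take $x$ uniformly at random.

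Consider the four states obtained from $v^x$ by varying $v_m$ and $v_l$. Let $u_0$ be the mean of $u_{n,b}$ over them, and let $y=|w_{n,b,m}|+|w_{n,b,l}|$. The indicator $s_{n,b}$ is nonconstant on these states only if $u_0\in[-y,y)$.

Split this interval into half-open intervals of lengths $2|w_{n,b,m}|$ and $2|w_{n,b,l}|$, discarding empty ones. Apply Eq. (A1) to each and sum over $b$. Some indicator is then nonconstant with probability at most $\lambda_n(m)+\lambda_n(l)\le1/3$. If all indicators are constant, $h_n$ agrees with an affine function on the four states. Hence

$$
\Pr_x\big[(\partial_m\partial_lh_n)(v^x)=0\big]\ge\tfrac23.\tag{A4}
$$

Draw $18N+1$ independent uniform *probes* $x^j$. By Hoeffding's inequality, the event in Eq. (A4) holds for a strict majority of them, except with probability at most $e^{-N}$. There are at most $N^32^N<e^N$ choices of $(n,m,l,v)$. We can therefore fix probes for which the majority property holds for all choices at once.

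**Use of reciprocity.** For $n\notin R$, define $\Psi_n^x(v)=h_n(v)-h_n(v^x)$. Pass from $v^x$ to $v$ by resetting the core coordinates one at a time, in a fixed order. Let $v^{[i]}$ be the state just after coordinate $i$ is reset. By Eq. (4),

$$
\Psi_n^x(v)=\sum_{i\in R}(v_i-x_i)\,\partial_ih_n(v^{[i]})
=\sum_{i\in R}(v_i-x_i)\,\partial_nh_i(v^{[i]}).\tag{A5}
$$

This is a linear combination of at most $2|R|$ core field values.

For $m,l\notin R$ we have $\partial_m\partial_l\Psi_n^x(v)=\partial_m\partial_lh_n(v)-(\partial_m\partial_lh_n)(v^x)$. If $m$ and $l$ are weak for $n$, the last term vanishes for a strict majority of the probes. Consequently, for every $v$,

$$
\partial_m\partial_lh_n(v)=\operatorname*{median}_j\ \partial_m\partial_l\Psi_n^{x^j}(v).\tag{A6}
$$

**Exceptional triples.** For distinct $n,m,l$, the function $\partial_m\partial_lh_n=-\partial_n\partial_m\partial_lE$ is symmetric in the three indices. It can be computed from the core in two cases:

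- If one index lies in $R$, it is a combination of four values of that neuron's field. We regard this as a median with one entry.
- If no index lies in $R$ and two of them are weak for the third, it is given by Eq. (A6).

Call every other triple *exceptional*. Draw an arrow from each neuron to each of its strong inputs. In an exceptional triple, every member has an arrow to another member. The triple therefore contains a directed 3-cycle, or a 2-cycle with an arrow into it. In both cases it contains a directed path through all three members. There are at most $N\Delta^2$ such paths, and hence at most $N\Delta^2$ exceptional triples.

Let $\Gamma_n$ consist of the other members of all exceptional triples containing $n$. Then $\sum_n|\Gamma_n|\le6N\Delta^2$. Together with Eq. (A3) and $|R|\le2\gamma N/B$, this proves Eq. (6).

The skeleton consists of $R$, the probes and the sets of strong inputs. The number of possible skeletons is at most

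$$
2^N\,2^{38\rho N^2}\,(N+1)^{N\Delta}\le e^{C\gamma N^2},
$$

where we used $\ln(N+1)\le\Delta$ and Eq. (A3).

**Reconstruction.** Fix $n\notin R$ and order the coordinates so that $\Gamma_n$ comes first. Let $v^{(j)}$ agree with $v$ in the first $j$ positions and equal $+1$ elsewhere. Let $\mathbf 1$ be the state with all entries $+1$. Telescoping twice gives

$$
h_n(v)=h_n(v|\Gamma_n)+\sum_{m\notin\Gamma_n}(v_m-1)\Big[\partial_mh_n(\mathbf 1)+\sum_{l<m}(v_l-1)\,\partial_l\partial_mh_n(v^{(l-1)})\Big].\tag{A7}
$$

Set $J_{n,m}=\partial_mh_n(\mathbf 1)$, which is symmetric by Eq. (4). Terms with $m=n$ or $l=n$ vanish. In every other term of the double sum, $\{n,m,l\}$ is not exceptional, because $m\notin\Gamma_n$. The double sum therefore has the form required of $K_n(v)$. ∎

## Appendix A2: Upper bounds on the capacity

We use the following counting bound. Given $M$ linear forms in $\nu$ real variables, the vector of their step functions takes at most

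$$
\sum_{j\le\nu}\binom Mj\tag{A8}
$$

values. Any $\nu+1$ of the forms are linearly dependent and so miss at least one pattern, and Sauer's lemma [24] then gives Eq. (A8). The sum is at most $(M+1)^\nu$. It is also at most $(eM/\nu)^\nu$ for $\nu\le M$, and at most $2^{MH(\nu/M)}$ for $\nu\le M/2$.

**Decoupling the targets from the cues.** To prove Theorem 2, it suffices to take $P=\lceil\alpha N\rceil$. Choose $\varepsilon<\varepsilon_1<\varepsilon_2<1/2$ with $H(1/\alpha)+H(\varepsilon_2)<1$. Let $\mathcal G$ be the event that a storing equilibrium network exists.

Independently of the patterns, draw a set $A$ that contains each neuron independently with probability $2\delta$. Let $\zeta^p$ equal $\xi^p$ outside $A$ and consist of fresh uniform signs on $A$. Each $\zeta^p$ then has the law of a cue.

Draw independent variables $z_n^p$ with $\Pr(z_n^p\ge-x)=(1+e^{-2x})^{-1}$. For every $T\ge0$, the output

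$$
o_n^p=\operatorname{sign}\big(h_n(\zeta^p)+Tz_n^p\big)
$$

has the law of an update of neuron $n$ at the cue.

Fix patterns in $\mathcal G$ and a network that stores them. Since $h_n$ does not depend on $v_n$, the output $o_n^p$ is independent of the event $n\in A$. The expected number of errors $o_n^p\ne\xi_n^p$ with $n\in A$ is thus at most $2\delta\varepsilon NP$. By Markov's inequality, this number is at most $2\delta\varepsilon_1NP$ with probability at least $1-\varepsilon/\varepsilon_1$. Moreover, $|A|\ge2\delta(\varepsilon_1/\varepsilon_2)N$ with probability tending to one.

Put $M=|A|P$. Let $\mathcal B$ be the event that $|A|$ obeys this lower bound and that some equilibrium network, at some temperature, makes at most $\varepsilon_2M$ errors on $A$. We have shown that for large $N$

$$
\Pr(\mathcal B)\ge\tfrac12(1-\varepsilon/\varepsilon_1)\Pr(\mathcal G).\tag{A9}
$$

Now condition on a set $A$ obeying the lower bound, on all cues and on all $z_n^p$. Then $M$ is of order $N^2$. The $M$ targets $\xi_n^p$ with $n\in A$ are still independent uniform signs.

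**Counting outputs.** Fix a skeleton. Evaluate $h_n(\zeta^p)$ by Eq. (7) for $n\in A\setminus R$, and directly for $n\in A\cap R$. Apart from $J$ and $T$, the parameters involved are the coefficients of the $u$'s and $\ell$'s of the core neurons, and of their restrictions to $\Gamma_n$ for the other neurons. By Eq. (6) and $B\le\gamma N$, there are $O(\gamma N^2)$ of them. We count in three stages.

1. The evaluation involves polynomially many spike indicators, at states that are now fixed. Each is the step function of a linear form in the $u$-coefficients. By Eq. (A8), they take at most $e^{O(\gamma N^2\ln N)}$ joint values.

2. Fix these values. All core field values and all terms $h_n(\zeta^p|\Gamma_n)$ become fixed linear forms in the $\ell$-coefficients. The polynomially many comparisons between entries of the medians have at most $e^{O(\gamma N^2\ln N)}$ joint outcomes.

3. Fix these outcomes, and hence an entry that realizes each median. Every $h_n(\zeta^p)+Tz_n^p$ is now a fixed linear form in the $\ell$-coefficients, $T$, and the rows of $J$ indexed by $A$. These are at most $|A|N+O(\gamma N^2)\le(1/\alpha+o(1))M$ variables. They produce at most $2^{M[H(1/\alpha)+o(1)]}$ output arrays.

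Since $\gamma\ln N\to0$, the skeletons and the first two stages contribute only a factor $2^{o(M)}$. A given output array lies within distance $\varepsilon_2M$ of the targets with probability at most $2^{-M[1-H(\varepsilon_2)]}$. The conditional probability of $\mathcal B$ is therefore at most

$$
2^{-M[1-H(\varepsilon_2)-H(1/\alpha)-o(1)]}.
$$

Together with Eq. (A9), this proves Theorem 2. ∎

**Networks without detailed balance.** The decoupling argument holds for any $P$ and does not use Eq. (3). Let $P\ge(B+2)N$. For one neuron, each of the $B$ indicators takes at most $(eP/N)^N$ patterns on the cues. Given these, the outputs take at most $(eP/N)^{(B+2)N}$ values. Storage thus has vanishing probability once

$$
P[1-H(\varepsilon_2)]\ge2(2B+2)N\log_2(eP/N).
$$

This holds for $P\ge C_\varepsilon NB\ln(2B)$, which gives the upper bound in Eq. (13).

**Proof of the corollary.** The fields are integers of modulus at most $(B+1)N^{\kappa+1}\le N^{\kappa+2}$. Each $J_{n,m}$ therefore takes at most $4N^{\kappa+2}+1$ values. By Theorem 1, the family $h=(h_n)$ takes at most $2^{C(\kappa+1)N^2\ln N}$ values.

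Given independent cues, the patterns have conditional entropy $PNH(\delta)$. Given also $h$, their entropy is at most $PNH(\varepsilon)$, by Fano's inequality for each bit and concavity of $H$. The difference is at most the entropy of $h$, which proves Eq. (9). ∎

## Appendix A3: Crosstalk under the local learning rule

We follow the strategy of Refs. [12,25]: we bound the probability that a given set of neurons fails, and then sum over states and sets. The required estimate follows from a standard decoupling argument.

**Lemma.** *Fix a state $v$, a set $A$ of $a$ neurons, and numbers $M_{n,g}$ for $n\in A$, $g\neq n$. Assume $\sum_g|M_{n,g}|\le1$ and $\sum_gM_{n,g}^2\le q$ for every $n\in A$. For a uniform pattern $\xi$, let*

$$
X=\frac1N\sum_{n\in A}\sum_{g\ne n}\sum_{m\ne n,g}M_{n,g}\,v_m\,\xi_n\xi_g\xi_m .
$$

*If $729t^2a\le N/2$, then $\mathrm E\,e^{tX}\le\exp(729\,t^2aq/N)$.*

*Proof.* Assign each index independently and uniformly to one of three classes $I_1,I_2,I_3$. Let $X_I$ retain only the terms with $n\in I_1$, $g\in I_2$ and $m\in I_3$. Then $X=27\,\mathrm E_IX_I$. By Jensen's inequality, it suffices to bound $\mathrm E\,e^{27tX_I}$ for a fixed partition. Write

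$$
X_I=\frac U{\sqrt N}\sum_{n\in A\cap I_1}\xi_n\mu_n,\qquad
U=\frac1{\sqrt N}\sum_{m\in I_3}v_m\xi_m,\qquad
\mu_n=\sum_{g\in I_2}M_{n,g}\xi_g .
$$

Averaging over the signs in $I_1$ gives at most $e^{YU^2/2}$, where

$$
Y=\frac{729t^2}{N}\sum_{n\in A\cap I_1}\mu_n^2\le\frac12 .
$$

The variable $U$ is independent of $Y$ and satisfies $\mathrm E\,e^{xU}\le e^{x^2/2}$ for all $x$. Gaussian linearization of the square gives $\mathrm E_Ue^{YU^2/2}\le(1-Y)^{-1/2}\le1+Y$. Finally, $\mathrm EY\le729t^2aq/N$. ∎

**Reliable neurons.** Let $v$ differ from $\xi^p$ on a set $S$ of size $d\le2\delta_0N$. Let $\chi_{n,g}$ be $y_{n,g}(v)$ without the term of pattern $p$. Call neuron $n$ *reliable* if it passes three tests:

- (i) $|Q_n\cap S|\le k/4$;
- (ii) $k^{-1}\sum_{g\in Q_n}\xi_n^pv_g\chi_{n,g}\ge-1/8$;
- (iii) $|\chi_{n,g}|\le\Lambda$ for all $g\in Q_n$.

By (iii), Eq. (11) applies. By (i), pattern $p$ contributes at least $\frac12(1-2d/N)-2/N\ge\frac14$ to $\xi_n^ph_n/(\eta k)$. With (ii), a reliable neuron therefore satisfies

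$$
\xi_n^ph_n(v)\ge\eta k/8.\tag{A10}
$$

It is updated wrongly with probability at most $e^{-\eta k/(4T)}$, and never if $T=0$. By Eq. (12), this probability is at most $\varepsilon/16$ when $c$ is small enough.

**Few neurons are unreliable.** Let $a_0=\lceil\varepsilon N/12\rceil$. Fix an integer $a$ with $a_0\le a\le\delta_0N$, and put $L=\ln(eN/a)$. Then $e^{aL}\ge N$ and $L\le\ln(12e/\varepsilon)$. If $\delta_0$ and $c$ are small enough, we have $P\le N^2$ and

$$
729\cdot10^4\,\frac{L^2a}N\le\frac12,\qquad
729\cdot10^4\,\frac{LP}{Nk}\le1,\qquad
\Big(\frac{192a}N\Big)^{10}\le e^{-9L}.\tag{A11}
$$

There are at most $e^{6aL}$ sets $S$ with $|S|\le6a$, at most $e^{aL}$ sets $A$ of size $a$, and at most $e^{2aL}$ patterns. For each test, we bound the probability that all neurons of some $A$ fail it, for some $S$ and $p$.

*Test (i).* For fixed $S$, neurons fail independently, each with probability at most

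$$
2^k(12a/N)^{k/4}=(192a/N)^{k/4}\le e^{-9L},
$$

because $k\ge40$. This test does not involve $p$. Summing over $S$ and $A$ gives at most $e^{-2aL}$.

*Test (ii).* Condition on $\xi^p$ and all $Q_n$. Apply the lemma to each of the other patterns, with $M_{n,g}=-\xi_n^pv_g/k$ for $g\in Q_n$ and zero otherwise, $q=1/k$ and $t=100L$. By Markov's inequality and Eq. (A11), all neurons of $A$ fail with probability at most

$$
\exp\Big(-\frac{ta}8+\frac{729\,t^2aP}{Nk}\Big)\le e^{-11aL}.
$$

Summing over $p$, $S$ and $A$ gives at most $e^{-2aL}$.

*Test (iii).* For each $n\in A$, choose an offending $g\in Q_n$ and the sign of $\chi_{n,g}$. There are $(2k)^a$ choices. Apply the lemma with the corresponding single entry $\pm1$ in each row, $q=1$ and $t=100L/\sqrt k$. All neurons of $A$ fail with probability at most

$$
(2k)^a\exp\big(-100\,aL\ln(2k)+aL\big)\le e^{-11aL}.
$$

Summing again gives at most $e^{-2aL}$.

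Now sum over the three tests and over $a$, using $e^{-2aL}\le N^{-2}$. With probability at least $1-3/N$, each test is failed by fewer than $a$ neurons whenever $d\le6a$. Take $a=\max(a_0,\lfloor d/6\rfloor+1)$. Then, for all patterns and all states with $d\le2\delta_0N$,

$$
\#\{\text{unreliable neurons}\}\le3(a-1)\le\max\Big(\frac d2,\frac{\varepsilon N}4\Big).\tag{A12}
$$

For $\varepsilon=1/N$ we have $a_0=1$, and the bound improves to $d/2$.

## Appendix A4: Retrieval dynamics and equilibrium networks with many branches

We prove Theorem 3 on the event that Eq. (A12) holds.

**Part (a).** A cue with flip probability $\varepsilon$ has mean distance $\varepsilon N$ from its pattern. By Hoeffding's inequality, the distance exceeds $2\delta_0N$ with probability at most $e^{-2\delta_0^2N}$. For large $N$, the error probability is therefore at most

$$
\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon{16}+e^{-2\delta_0^2N}\le\frac78\,\varepsilon.\tag{A13}
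$$

**Part (b).** Let $d_t$ be the distance from $\xi^p$ at time $t$, and let $\tau$ be the first time it exceeds $2\delta_0N$. Let $p_+$ and $p_-$ be the probabilities that one update increases or decreases it.

For $\varepsilon N/2\le d\le2\delta_0N$, the updated neuron takes the wrong value with probability

$$
\omega\le\frac d{2N}+\frac\varepsilon{16}\le\frac{5d}{8N}.
$$

Let $\omega'\le\omega$ be the probability that it is wrong both before and after the update. Then $p_+=\omega-\omega'$ and $p_-=d/N-\omega'$. Hence $p_+\le\frac58p_-$ and $p_-\ge3\varepsilon/16$. In expectation, one update multiplies $(5/4)^d$ by

$$
1+\frac{p_+}4-\frac{p_-}5\le1-\frac\varepsilon{128}.
$$

For $d<\varepsilon N/2$, the next value of $(5/4)^d$ is at most $(5/4)^{\varepsilon N/2+1}$. Thus $V_t=(5/4)^{d_t}\mathbf 1_{\{\tau\ge t\}}$ satisfies

$$
\mathrm EV_t\le e^{-\varepsilon t/128}(5/4)^{\delta_0N}+\frac{160}\varepsilon(5/4)^{\varepsilon N/2}.
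$$

By Markov's inequality, $\Pr(\tau=t)\le161\,\varepsilon^{-1}(5/4)^{-\varepsilon N/2}$ for every $t$. For $t\ge128N/\varepsilon$, the same bound holds for $\Pr(\tau\ge t,\ d_t>\varepsilon N)$. Summing over $1\le t\le e^{\varepsilon N/10}$ and using $\frac12\ln\frac54>0.11$ proves (b).

**Part (c).** Now $\omega\le d/(2N)$ for all $d\le2\delta_0N$. In particular, $\xi^p$ is a fixed point. We also have $p_+\le p_-/2$, so $2^{d_t}$, stopped at $\tau$, is a supermartingale. This gives $\Pr(\tau<\infty)\le2^{-\delta_0N}$.

Since $p_--p_+\ge d/(2N)$, we have $\mathrm E[d_t\mathbf 1_{\{\tau>t\}}]\le Ne^{-t/(2N)}$. At $t=\lceil4N\ln N\rceil$ this is at most $1/N$, which proves (c). ∎

**Equilibrium networks for $\sqrt N\ll B\ll N$.** Fix $\varepsilon\le\delta_0$, and take $T=0$ and $B=2k$. Divide the neurons into blocks of size $k+1$, and give the $o(N)$ remaining neurons zero weights. Apply Eq. (10) within each block, with $N$ replaced by $k+1$. Then $Q_n$ is the rest of the block.

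Reduce $\eta$ if necessary so that $\eta P\le D-\theta$. Since $|y_{n,g}|\le P$, Eq. (11) now holds at every state. Equation (3) therefore holds with

$$
E(v)=-\frac\eta{3(k+1)}\sum_{\text{blocks}}\ \sum_{\substack{n,g,m\text{ in the block}\\ \text{distinct}}}\ \sum_{p=1}^P\xi_n^p\xi_g^p\xi_m^p\,v_nv_gv_m .
$$

Reducing $\eta$ does not change the sign of the field of a reliable neuron. Take $P=\lfloor c(k+1)B/\ln(1/\varepsilon)\rfloor$. With probability at least $1-3/(k+1)$, a given block satisfies Eq. (A13) for all patterns. By Markov's inequality, with probability tending to one, all but a vanishing fraction of the blocks do so. The total error is then at most $\frac78\varepsilon+o(1)$. This equilibrium network thus $(\varepsilon,\varepsilon)$-stores of order $B^2$ patterns. ∎
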